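# Recursive PAC-Bayes without Data Splitting: Asymptotically Exact Bounds for Noisy Gradient Training

Claude

*Autonomous unpublished manuscript*

## Abstract

Recursive PAC-Bayes bounds the loss of a sequence of posteriors, each of which serves as the prior for the next. It requires every prior to be independent of the data on which the following step is evaluated. We remove this requirement. In our bound every prior may be trained on the whole sample, and every step may be evaluated on the whole sample. When the data are split as before, our bound is at most the original one on every sample.

The new bound is asymptotically exact for noisy gradient training. Consider any learner that accesses $n$ examples through sums perturbed by Gaussian noise, with a fixed total signal-to-noise ratio per example. We prove that the bound exceeds the true expected loss by $O(1/\sqrt{\ln n})$, uniformly over data distributions, architectures, dimensions, and numbers of steps. The rate is polynomial under conditions on the spectrum of the gradients. For one such learner, every instance of Recursive PAC-Bayes and the leave-one-out estimate are off by a constant, while our bound is within $\tilde O(n^{-1/4})$. We also show that no valid bound is asymptotically exact for all differentially private learners.

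## 1 Introduction

PAC-Bayesian bounds control the expected loss of a randomized classifier through its empirical loss and its divergence from a prior (McAllester, 1998; Seeger, 2002; Maurer, 2004). They become tighter when the prior is learned from data. The standard method is to reserve part of the sample for this purpose (Ambroladze et al., 2007; Mhammedi et al., 2019). Recursive PAC-Bayes (Wu et al., 2024; Zhang, 2024, Theorem 3.5; see also Seldin, 2025) extends the method to a chain of priors and keeps a confidence bound for each of them.

Two limitations remain. First, a prior may not see the examples used to evaluate its successor, so the analysis does not cover priors obtained by repeated passes over the sample. Second, whatever the final posterior learns from the last chunk is charged through a KL divergence, as if all of it were overfitting. If the posterior retains a constant amount of information per example, the bound can stay a constant distance above the true loss, however large the sample is.

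Our main contribution addresses both limitations. We prove a recursive bound that needs no data splitting and contains Recursive PAC-Bayes as a special case (Theorem 3). We then construct priors for which it converges to the true loss of every noisy gradient learner with a bounded budget per example (Theorem 4). No convexity or distributional assumption is needed.

A fixed budget is the regime of private training with a fixed privacy parameter. Existing bounds for Langevin dynamics (Mou et al., 2018; Negrea et al., 2019) and for private priors (Dziugaite and Roy, 2018; Lampert et al., 2026) add a penalty to the training loss that need not vanish in this regime. The sharp bounds for uniformly stable algorithms (Nguyen-Cung and Nguyen, 2026) and the guarantees for leave-one-out estimation (Kearns and Ron, 1999; Feldman et al., 2026) need a stability parameter that tends to zero, which a fixed budget does not provide. To our knowledge, no earlier bound is asymptotically exact for this class of learners.

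Several ingredients come from earlier work.

- Priors indexed by subsamples appear in Laviolette and Marchand (2007). Campi and Garatti (2023) obtain sharp compression bounds by always retaining the misclassified examples.
- Expanding an exponential moment over subsets is the method of Impagliazzo and Kabanets (2010).
- Negrea et al. (2019) use priors on trajectories that are driven by a subsample.
- Our importance weights are related to those of Gelfand et al. (1992). Injected noise is used to correct for selection by Tian and Taylor (2018) and Leiner et al. (2025).
- Gaussian mixtures with a log-determinant cost are familiar from Abbasi-Yadkori et al. (2011).

Section 2 recalls Recursive PAC-Bayes and explains our idea. Section 3 proves the basic inequality, and Section 4 the recursive bound. Section 5 proves tightness, Section 6 gives the lower bounds, and Section 7 concludes.

## 2 From data splitting to the idea of thinned priors

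Let $S=(Z_1,\dots,Z_n)$, with $Z_i=(X_i,Y_i)$, be an i.i.d. sample from $\mathcal D$. Let $\ell(h,Z)$ be the zero-one loss of a prediction rule $h$. We write $L(h)=\mathbb E[\ell(h,Z)]$ and $L(\rho)=\mathbb E_{h\sim\rho}[L(h)]$. All functions and kernels are assumed measurable.

The binary KL divergence is denoted by $\mathrm{kl}$, and $\mathrm{kl}^{-1,+}(a,\varepsilon)=\max\{p\in[0,1]:\mathrm{kl}(a\|p)\le\varepsilon\}$. We use $\mathrm{KL}(\rho\|\nu)=\mathbb E_\rho[\ln(d\rho/d\nu)]$ for any finite measure $\nu$, with value $+\infty$ unless $\rho\ll\nu$. The change of measure inequality holds in this generality:

$$\mathbb E_\rho[\varphi]\le \mathrm{KL}(\rho\|\nu)+\ln\int e^{\varphi}\,d\nu. \tag{1}$$

### 2.1 Recursive PAC-Bayes

For two rules with losses $\ell$ and $\ell'$ on the same example, define

$$f_1=1-(1-\ell)\ell',\qquad f_2=\ell,\qquad f_3=\ell(1-\ell').$$

These are the binary components of the excess loss $\ell-\gamma\ell'$ used by Wu et al. They satisfy

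$$\ell-\ell'=f_1+f_3-1. \tag{2}$$

Split $S$ into nonempty chunks $S_1,\dots,S_T$. Let $\pi_t^*$ depend only on $S_1,\dots,S_t$, and let $\gamma_t\in[0,1]$ depend only on $S_1,\dots,S_{t-1}$. For each of the $m_t$ examples in $S_t\cup\dots\cup S_T$, draw a reference rule $h'\sim\pi^*_{t-1}$. Let $\hat F_{t,j}(h)$ be the resulting average of $f_j$, and set

$$u_{t,j}=\mathrm{kl}^{-1,+}\left(\mathbb E_{\pi_t}[\hat F_{t,j}(h)],\ \frac{\mathrm{KL}(\pi_t\|\pi_{t-1}^*)+\ln(6T\sqrt{m_t}/\delta)}{m_t}\right).$$

For $t=1$ only $j=2$ is used, and $6T$ is replaced by $2T$.

**Theorem 1 (Recursive PAC-Bayes bound; Wu et al., 2024; Zhang, 2024).** *Let $\mathrm B^{\rm RPB}_1(\pi_1)=u_{1,2}$ and, for $t\ge2$,*

$$\mathrm B_t^{\rm RPB}(\pi_t)=(1-\gamma_t)u_{t,2}+\gamma_t\left(u_{t,1}+u_{t,3}-1+\mathrm B^{\rm RPB}_{t-1}(\pi^*_{t-1})\right).$$

*With probability at least $1-\delta$, we have $L(\pi_t)\le \mathrm B_t^{\rm RPB}(\pi_t)$ for all $t$ and $\pi_t$.*

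### 2.2 Thinned priors (new)

We start from three observations.

- A training procedure defines a prior $\pi_{-J}$ for every set $J$ of omitted examples. Each $J$ is a valid test set for its own prior, and these tests can be averaged.
- For a given rule $h$, only sets $J$ on which $h$ is correct need to be counted. If $h$ remains likely after some of its successes are deleted from the training set, then those successes were not due to overfitting.
- The procedure that defines the priors need not be the learner. We can make it less sensitive to deletions and pay for the difference in KL divergence. This freedom allows the bound to be tight even when leave-one-out estimation fails.

## 3 PAC-Bayes-kl inequality for thinned priors

Fix $V\subseteq\{1,\dots,n\}$ with $m=|V|\ge1$, and a space $\mathcal G$. A *prior family on $V$* consists of distributions $\pi_{-J}$ on $\mathcal G$, one for each $J\subseteq V$, such that $\pi_{-J}$ depends only on $(Z_i)_{i\notin J}$. In particular, $\pi_{-\emptyset}$ may depend on all of $S$.

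Let $f(g,z)\in[0,1]$ be a loss and $F(g)=\mathbb E[f(g,Z)]$. For $\beta>0$, the *thinned prior* is the finite measure

$$\nu_\beta(dg)=\sum_{J\subseteq V}\ \prod_{i\in J}\big[\beta(1-f(g,Z_i))\big]\ \pi_{-J}(dg).$$

Define

$$\mathrm U(\rho,f,\delta)=\min\left\{1,\ \inf_{\beta>0}\left[1+\frac1\beta\left(1-\exp\left(-\frac{\mathrm{KL}(\rho\|\nu_\beta)+\ln(2\sqrt m/\delta)}{m}\right)\right)\right]\right\}. \tag{3}$$

**Theorem 2 (PAC-Bayes-kl inequality for thinned priors).** *For any prior family and any $\delta\in(0,1)$,*

$$\mathbb P\big(\exists\rho:\ \mathbb E_\rho[F(g)]>\mathrm U(\rho,f,\delta)\big)\le\delta .$$

*If $f$ is binary and $\pi_{-J}=\pi$ for all $J$, then, with $\hat F(g)=\frac1m\sum_{i\in V}f(g,Z_i)$,*

$$\mathrm U(\rho,f,\delta)=\mathrm{kl}^{-1,+}\left(\mathbb E_\rho[\hat F(g)],\ \frac{\mathrm{KL}(\rho\|\pi)+\ln(2\sqrt m/\delta)}m\right). \tag{4}$$

*Proof.* Let $s_k(g)=\sup_{\beta>0}\beta^k(1+\beta(1-F(g)))^{-m}$. With the convention $0\cdot\infty=0$, define

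$$W=\sum_{J\subseteq V}\int s_{|J|}(g)\prod_{i\in J}(1-f(g,Z_i))\,\pi_{-J}(dg).$$

The substitution $q=\beta(1-F)/(1+\beta(1-F))$ gives

$$s_k(g)(1-F(g))^k\le\max_{q\in[0,1]}q^k(1-q)^{m-k}.$$

The examples in $J$ are independent of each other and of $\pi_{-J}$. Hence

$$\mathbb E[W]\le\sum_{k=0}^m\binom mk\Big(\frac km\Big)^k\Big(1-\frac km\Big)^{m-k}\le2\sqrt m .$$

The last inequality is due to Maurer (2004); see Germain et al. (2015, Lemma 19) for all $m\ge1$. By Markov's inequality, $W\le2\sqrt m/\delta$ with probability at least $1-\delta$.

For every $\beta$ we have $\int(1+\beta(1-F))^{-m}d\nu_\beta\le W$. On the event above, (1) and Jensen's inequality therefore give, for all $\beta$ and $\rho$,

$$-m\ln\big(1+\beta(1-p)\big)\le \mathrm{KL}(\rho\|\nu_\beta)+\ln(2\sqrt m/\delta) \tag{5}$$

at $p=\mathbb E_\rho[F]$. The largest $p\le1$ that satisfies (5) for all $\beta$ is (3).

In the special case, put $a=\mathbb E_\rho[\hat F]$. Then $\mathrm{KL}(\rho\|\nu_\beta)=\mathrm{KL}(\rho\|\pi)-m(1-a)\ln(1+\beta)$. The supremum over $\beta>0$ of

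$$(1-a)\ln(1+\beta)-\ln(1+\beta(1-p))$$

is zero for $p\le a$. For $p>a$ it equals $\mathrm{kl}(a\|p)$, and is approached as $1+\beta\to p(1-a)/(a(1-p))$. This proves (4). $\square$

## 4 Recursive PAC-Bayes bound without data splitting

We allow each example to carry independent random seeds that prediction rules can read. A randomized classifier can then be represented by a single rule, which uses a seed to make its draw.

Let $\mathcal G_1,\dots,\mathcal G_T$ be spaces. Each $g\in\mathcal G_t$ determines a rule $h_g$ and, if $t\ge2$, a reference rule $h'_g$. For example, $g$ may be a training trajectory, with $h'_g$ and $h_g$ two of its checkpoints. We write $L(\rho_t)=\mathbb E_{\rho_t}[L(h_g)]$.

Distributions $\rho_1,\dots,\rho_t$ on these spaces are *linked* if, for each $s\ge2$, the rule $h'_g$ under $\rho_s$ and the rule $h_g$ under $\rho_{s-1}$ have the same distribution of predictions at every input.

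**Theorem 3 (Recursive PAC-Bayes bound without data splitting).** *Fix arbitrary nonempty sets $V_1,\dots,V_T\subseteq\{1,\dots,n\}$. For each $t$ fix a prior family on $V_t$ over $\mathcal G_t$, and let $\mathrm U_t$ be the corresponding bound (3). Define $\mathrm B_1=\mathrm U_1(\rho_1,\ell,\delta/T)$ and, for $t\ge2$,*

$$\mathrm B_t=\min\big\{U_{t,2},\ \ U_{t,1}+U_{t,3}-1+\mathrm B_{t-1}\big\},\qquad U_{t,j}=\mathrm U_t\Big(\rho_t,f_j,\frac{\delta}{3T}\Big).$$

1. *With probability at least $1-\delta$, we have $L(\rho_t)\le \mathrm B_t$ for all $t$ and all linked $\rho_1,\dots,\rho_t$.*
2. *For every instance of Theorem 1 there is a choice of sets, prior families, and linked distributions such that $\rho_t$ represents $\pi_t$ and $\mathrm B_t\le \mathrm B_t^{\rm RPB}(\pi_t)$ on every sample.*

*Proof.* Apply Theorem 2 once for $t=1$ and three times for each $t\ge2$. All the conclusions hold together with probability at least $1-\delta$. They give $L(\rho_1)\le\mathrm B_1$ and $L(\rho_t)\le U_{t,2}$. By (2) and the linking condition, they also give $L(\rho_t)-L(\rho_{t-1})\le U_{t,1}+U_{t,3}-1$. The first claim follows by induction.

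For the second claim, let $V_s$ index $S_s\cup\dots\cup S_T$, and let $h'_s$ be the seeded rule that represents $\pi^*_{s-1}$. Take all priors at level $s$ equal to $\pi^*_{s-1}\otimes\delta_{h'_s}$. Take $\rho_s=\pi_s^*\otimes\delta_{h'_s}$ for $s<t$ and $\rho_t=\pi_t\otimes\delta_{h'_t}$. The second factor is omitted at level one. By (4), $\mathrm B_1=u_{1,2}$ and $U_{s,j}=u_{s,j}$. A minimum of two numbers is at most any convex combination of them, so induction completes the proof. $\square$

**Discussion**

- We may take $V_t=\{1,\dots,n\}$ for every $t$. All steps then have sample size $n$, and all the $\rho_t$ may be chosen after seeing the whole sample.
- The coefficients $\gamma_t$ have disappeared. The original bound is linear in each of them, and the better endpoint can be selected at no cost.
- The sum over $J$ need not be evaluated exactly, because any lower bound on $\nu_\beta$ gives a valid bound. Lemma 6 below gives one in closed form, with no retraining on subsamples.

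## 5 Tightness for noisy gradient training

In this section $\ell$ may be any loss with values in $[0,1]$, and $n$ is even.

### 5.1 Noisy gradient learners

A *noisy gradient learner with budget $\mu>0$* generates a trajectory $g\in\mathbb R^K$ by

$$g_k=\sum_{i=1}^n\phi_{k,i}(g_{<k},Z_i)+\xi_k,\qquad k=1,\dots,K,$$

and outputs a rule $h_g$ that is a function of $g$. The $\xi_k$ are independent standard Gaussians. The functions $\phi_{k,i}$ are arbitrary, subject to

$$\sum_{k=1}^K\phi_{k,i}(g_{<k},z)^2\le\mu^2\qquad\text{for all } g,\ i,\ z.$$

For example, consider Langevin dynamics with inverse temperature $\lambda$, any training loss $c$, a regularizer $R$, and fixed mini-batches $\mathcal B_s$:

$$\theta_{s+1}=\theta_s-\eta_s\Big(\lambda\sum_{i\in \mathcal B_s}\nabla c(\theta_s,Z_i)+\nabla R(\theta_s)\Big)+\sqrt{2\eta_s}\,\xi_s .$$

Suppose that individual gradients are clipped to norm $G$. Listing the coordinates of the updates one at a time gives a learner of the form above, with $\mu^2=\frac12\lambda^2G^2\max_i\sum_{s:\,i\in \mathcal B_s}\eta_s$.

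Let $\rho$ be the law of $g$ given $S$. We regard $\Phi_i=(\phi_{k,i}(g_{<k},Z_i))_{k\le K}$ and $\xi=g-\sum_i\Phi_i$ as functions of $g$. Then $\rho$ has density $(2\pi)^{-K/2}e^{-\|\xi\|^2/2}$.

### 5.2 The priors and the main result

Form $V$ by selecting one index from each pair $\{2k-1,2k\}$, uniformly and independently of everything else. Thus $m=n/2$. The learner trains on all $n$ examples and does not see $V$.

For $\tau>0$, let $A$ be the lower triangular Cholesky factor in

$$AA^\top=I+\Gamma/\tau,\qquad \Gamma=\sum_{i\notin V}\Phi_i\Phi_i^\top,$$

and put

$$N=A-I,\qquad C=I+NN^\top .$$

Row $k$ of $A$ depends only on the leading $k\times k$ block of $\Gamma$, and therefore only on $g_{<k}$ and $(Z_i)_{i\notin V}$. We can thus define $\pi^\tau_{-J}$ as the law of the process

$$g_k=\sum_{i\notin J}\phi_{k,i}(g_{<k},Z_i)+\sum_{l\le k}N_{kl}\zeta_l+\xi'_k,$$

where $\zeta$ and $\xi'$ are independent standard Gaussian vectors. This process omits $J$ and adds noise in directions that have been queried heavily, with $\tau$ as the threshold.

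Let $\pi_{-J}$ be the average of $\pi^\tau_{-J}$ over $\tau\in\mathcal T=\{2,4,\dots,2^{\lfloor\log_2n\rfloor}\}$. This is a prior family on $V$.

Let $\sigma_1,\dots,\sigma_n$ be the eigenvalues of the Gram matrix $(\Phi_i^\top\Phi_j)_{i,j\le n}$. Define

$$\psi(x)=\ln(1+x)-\frac{x}{1+x},\qquad \Psi(\tau)=\mathbb E_\rho\Big[\sum_{l}\psi(\sigma_l/\tau)\Big],\qquad\Lambda=\ln\frac{2n}\delta .$$

**Theorem 4 (Asymptotic exactness).** *Consider any noisy gradient learner with budget $\mu$, any $\mathcal D$, and any $\delta\in(0,1/3)$. Let $\mathrm B=\mathrm U(\rho,\ell,\delta)$ for the prior family above, which is the bound of Theorem 3 with $T=1$. With probability at least $1-3\delta$ over $S$ and $V$,*

$$0\le \mathrm B-L(\rho)\le16\,e^{\mu^2/2}\min_{\tau\in\mathcal T,\ \tau\ge16\mu^2\Lambda}\sqrt{\frac{(1+\mu^2)\,\tau\,(6\Psi(\tau)+\Lambda)}{n}} . \tag{6}$$

*There is an $n_0$, depending only on $\mu$ and $\delta$, such that for $n\ge n_0$ the right-hand side is always at most*

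$$\frac{80\,\mu\sqrt{1+\mu^2}\;e^{\mu^2/2}}{\sqrt{\ln n}} . \tag{7}$$

**Discussion**

- The comparison in (6) is with the true loss. The training loss can be smaller than the true loss by a constant.
- Since $\psi(x)\le\min\{x^2/2,\ln(1+x)\}$, spectral conditions give polynomial rates. Fix $\mu$ and $\delta$. If the Gram matrix has rank at most $d$, then (6) is $\tilde O(\sqrt{d/n})$. If all but a bounded number of its eigenvalues are bounded, then $\tau\approx\sqrt n$ gives $\tilde O(n^{-1/4})$.
- Since $\mathrm B_T\le U_{T,2}$, the result carries over to any depth when these priors are used at the last level, with $\delta/(3T)$ in place of $\delta$ in $\Lambda$.

### 5.3 Three lemmas

For $i\in V$ define

$$b_i=A^{-1}\Phi_i,\qquad w_i=\exp\big(-\xi^\top b_i-\|b_i\|^2/2\big).$$

Since $AA^\top\succeq I$, we have $\|b_i\|\le\mu$. Since $A^{-1}$ is lower triangular, coordinate $k$ of $b_i$ is determined by $g_{<k}$, given $S$ and $V$. Integrating over $\xi_K,\dots,\xi_1$ in turn gives $\mathbb E_\rho[\exp(-s\xi^\top b_i-s^2\|b_i\|^2/2)]=1$ for every real $s$. Taking $s=1$ and $s=2$, we obtain

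$$\mathbb E_\rho[w_i]=1,\qquad \mathbb E_\rho[w_i^2]\le e^{\mu^2}. \tag{8}$$

The first lemma bounds the cost of the added noise. Small eigenvalues contribute only quadratically, which is essential for (7).

**Lemma 5.** *For every trajectory, $\ln\det C\le6\sum_l\psi(\sigma_l/\tau)$.*

*Proof.* Let $s_1,\dots,s_K$ be the eigenvalues of $\Gamma/\tau$. Let $H$ have the same eigenvectors, with eigenvalue $1+s_l$ if $s_l>1$ and eigenvalue $1$ otherwise. Then $H\succeq I$ and $H\succeq AA^\top/2$. By concavity of the log-determinant,

$$\ln\det C\le\ln\det H+\operatorname{tr}\big(H^{-1}(C-H)\big)\le\ln\det H+2\|A^{-1}N\|_F^2 .$$

We have $A^{-1}N=I-A^{-1}$. We also have $1/A_{kk}\ge1-\ln A_{kk}$ and $2\sum_k\ln A_{kk}=\sum_l\ln(1+s_l)$. Therefore

$$\|I-A^{-1}\|_F^2=K-2\sum_k\frac1{A_{kk}}+\sum_l\frac1{1+s_l}\le\sum_l\psi(s_l).$$

For $s\ge1$ we have $\ln(1+s)\le4\psi(s)$, as follows by checking $s=1$ and comparing derivatives. Hence $\ln\det H\le4\sum_l\psi(s_l)$.

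Finally, $\psi$ is increasing, $\psi(0)=0$, and $\Gamma\preceq\sum_{i\le n}\Phi_i\Phi_i^\top$. The last matrix has the same nonzero eigenvalues as the Gram matrix, so $\sum_l\psi(s_l)\le\sum_l\psi(\sigma_l/\tau)$. $\square$

The second lemma bounds the sum over subsets. Let $\nu_\beta^\tau$ be the thinned prior of the family $(\pi^\tau_{-J})$ for a loss $f\in[0,1]$.

**Lemma 6.** *For every trajectory, $\ln(d\nu^\tau_\beta/d\rho)\ge-\ln\det C$. If $\sum_{i\in V}b_ib_i^\top\preceq\kappa I$ at that trajectory, then, with $x_i=\beta(1-f(g,Z_i))w_i$,*

$$\ln\frac{d\nu^\tau_\beta}{d\rho}\ge\sum_{i\in V}x_i-\Big(\frac12+(2+\mu^2)\kappa\Big)\|x\|^2-\ln\det C .$$

*Proof.* Put $b_J=\sum_{i\in J}b_i$, so that $g-\sum_{i\notin J}\Phi_i=\xi+Ab_J$. Given $\zeta$, the process defining $\pi^\tau_{-J}$ has density $(2\pi)^{-K/2}\exp(-\|\xi+Ab_J-N\zeta\|^2/2)$. We integrate over $\zeta$ with $g$ held fixed, and obtain

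$$\ln\frac{d\pi^\tau_{-J}}{d\rho}=-\frac12\ln\det C+\frac12\|\xi\|^2-\frac12(\xi+Ab_J)^\top C^{-1}(\xi+Ab_J).$$

Define

$$q=\xi^\top(I-C^{-1})\xi,\qquad v=(A^\top C^{-1}-I)\xi,\qquad M=A^\top C^{-1}A.$$

Then $d\pi^\tau_{-J}/d\rho=e^{D(J)}\prod_{i\in J}w_i$, where

$$D(J)=-\frac12\ln\det C+\frac q2-v^\top b_J-\frac12b_J^\top Mb_J+\frac12\sum_{i\in J}\|b_i\|^2 .$$

Since $q\ge0$ and $\det C\ge1$, the term $J=\emptyset$ proves the first claim.

For the second claim we use three matrix estimates.

(a) We have $v=(I-N)N^\top C^{-1}\xi$. Hence $\|v\|^2\le2\|N^\top C^{-1}\xi\|^2+2\|NN^\top C^{-1}\xi\|^2=2q$.

(b) We have $2C-AA^\top=(I-N)(I-N)^\top\succeq0$. Hence $0\preceq M\preceq2I$.

(c) We have $M-I=(C^{-1}-I)+N^\top C^{-1}N+C^{-1}N+N^\top C^{-1}$. Let $p_l$ be the eigenvalues of $NN^\top$. Each of the first two terms has squared Frobenius norm $\sum_lp_l^2/(1+p_l)^2$, and each of the last two has $\sum_lp_l/(1+p_l)^2$. Hence

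$$\|M-I\|_F^2\le8\sum_l\frac{p_l}{1+p_l}\le8\ln\det C.$$

Now let $J$ contain each $i\in V$ independently with probability $r_i=x_i/(1+x_i)$. By Jensen's inequality,

$$\ln\frac{d\nu^\tau_\beta}{d\rho}=\sum_{i\in V}\ln(1+x_i)+\ln\mathbb E_J\big[e^{D(J)}\big]\ge\sum_{i\in V}x_i-\frac{\|x\|^2}2+\mathbb E_J[D(J)]. \tag{9}$$

Put $\bar b=\sum_ir_ib_i$, so that $\|\bar b\|^2\le\kappa\|x\|^2$. By (a),

$$\frac q2-v^\top\bar b\ge\frac{\|v\|^2}4-v^\top\bar b\ge-\|\bar b\|^2.$$

By (b), $\mathbb E_J[b_J^\top Mb_J]\le2\|\bar b\|^2+\sum_ir_ib_i^\top Mb_i$. Consequently,

$$\mathbb E_J[D(J)]\ge-\frac12\ln\det C-2\kappa\|x\|^2-\frac12\sum_{i\in V}r_i\,b_i^\top(M-I)b_i .$$

By (c),

$$\sum_{i\in V}\big(b_i^\top(M-I)b_i\big)^2\le\mu^2\sum_{i\in V}\|(M-I)b_i\|^2\le8\mu^2\kappa\ln\det C .$$

The Cauchy–Schwarz inequality now gives

$$\frac12\sum_{i\in V}r_i\,b_i^\top(M-I)b_i\le\|x\|\sqrt{2\mu^2\kappa\ln\det C}\le\mu^2\kappa\|x\|^2+\frac12\ln\det C.$$

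Substitution into (9) completes the proof. $\square$

The third lemma shows that we can take $\kappa=3\tau$. It uses only the randomness of $V$, so the adaptivity of the learner plays no role.

**Lemma 7.** *For fixed $S$ and $g$, we have $\sum_{i\in V}b_ib_i^\top\preceq3\tau I$ with probability at least $1-ne^{-\tau/(8\mu^2)}$ over $V$.*

*Proof.* We use the following result of Tropp (2012, Theorem 1.2). For fixed symmetric $d\times d$ matrices $D_k$, independent uniform signs $\epsilon_k$, and $s\ge0$,

$$\mathbb P\Big(\lambda_{\max}\Big(\sum_k\epsilon_kD_k\Big)\ge s\Big)\le d\exp\Big(-\frac{s^2}{2\|\sum_kD_k^2\|}\Big).$$

Let $\Gamma_V=\sum_{i\in V}\Phi_i\Phi_i^\top$. The matrix $Q=\Gamma_V+\Gamma+2\tau I$ does not depend on $V$. Put $a_i=Q^{-1/2}\Phi_i$ and $D_k=a_{2k-1}a_{2k-1}^\top-a_{2k}a_{2k}^\top$. Then

$$Q^{-1/2}(\Gamma_V-\Gamma)Q^{-1/2}=\sum_k\epsilon_kD_k.$$

Since $\|a_i\|^2\le\mu^2/(2\tau)$ and $\sum_ia_ia_i^\top\preceq I$, we have $\sum_kD_k^2\preceq2\sum_i\|a_i\|^2a_ia_i^\top\preceq(\mu^2/\tau)I$.

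Apply Tropp's inequality with $s=1/2$ on the span of the $a_i$, which has dimension at most $n$. With the stated probability, $\Gamma_V-\Gamma\preceq Q/2$. This gives $\Gamma_V\preceq3\Gamma+2\tau I\preceq3\tau AA^\top$, which is the claim. $\square$

### 5.4 Proof of Theorem 4

Let $\tau$ attain the minimum in (6); if the range is empty, the upper bound is trivial. This $\tau$ depends on $S$ but not on $V$. Let $\Delta$ be half the right-hand side of (6).

Call a trajectory *bad* if the conclusion of Lemma 7 fails. Given $S$, we have $\mathbb E_V[\rho(\text{bad})]\le ne^{-2\Lambda}\le\delta/n$. Thus $\rho(\text{bad})\le1/n$ with probability at least $1-\delta$. We work on this event. By (8) and the Cauchy–Schwarz inequality, $\mathbb E_\rho[w_i\mathbf 1_{\rm bad}]\le e^{\mu^2/2}/\sqrt n$.

For a loss $f\in[0,1]$ define the reweighted empirical loss

$$\tilde F(f)=\frac1m\sum_{i\in V}\mathbb E_\rho\big[w_i\,f(g,Z_i)\big].$$

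Put $a=\frac{25}4\tau(1+\mu^2)$. Since $\tau\ge2$, we have $a\ge\frac12+3\tau(2+\mu^2)$. Use the first part of Lemma 6 on bad trajectories and the second part elsewhere. Together with (8) and Lemma 5, this gives

$$\mathrm{KL}(\rho\|\nu^\tau_\beta)\le-m\beta\Big(1-\tilde F(f)-\frac{e^{\mu^2/2}}{\sqrt n}\Big)+am\beta^2e^{\mu^2}+6\Psi(\tau).$$

We have $\nu_\beta\ge\nu_\beta^\tau/|\mathcal T|$ and $|\mathcal T|\sqrt m\le n$. Using $1-e^{-s}\le s$ in (3), we obtain

$$\mathrm U(\rho,f,\delta)\le\tilde F(f)+\frac{e^{\mu^2/2}}{\sqrt n}+\inf_{\beta>0}\Big\{a\beta e^{\mu^2}+\frac{6\Psi(\tau)+\Lambda}{m\beta}\Big\}\le\tilde F(f)+\Delta . \tag{10}$$

For the last step, the infimum equals $(\sqrt{50}/8)\Delta$. The term before it is at most $\Delta/(8\sqrt2)$, because $\tau\Lambda\ge2$.

Now apply Theorem 2, conditionally on $V$, to the losses $\ell$ and $1-\ell$. With probability at least $1-2\delta$, both $L(\rho)\le\mathrm B$ and $1-L(\rho)\le \mathrm U(\rho,1-\ell,\delta)$ hold. By (8), $\tilde F(1-\ell)=1-\tilde F(\ell)$. Hence (10) for $1-\ell$ gives $\tilde F(\ell)\le L(\rho)+\Delta$, and (10) for $\ell$ gives $\mathrm B\le L(\rho)+2\Delta$. This proves (6).

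To prove (7), we show that the spectrum cannot be costly at every scale. Since $\psi'(x)=x/(1+x)^2$, integration by parts gives $\int_0^\infty\psi(x)x^{-2}dx=1$. The function $\Psi$ is non-increasing, so

$$\sum_{\tau\in\mathcal T}\tau\Psi(\tau)\le2\int_0^\infty\Psi(s)\,ds=2\,\mathbb E_\rho\Big[\sum_l\sigma_l\Big]\le2n\mu^2 .$$

For $n\ge n_0(\mu,\delta)$, the interval $[n^{1/4},n^{3/4}]$ contains at least $\frac12\ln n$ points of $\mathcal T$, and all of them satisfy $\tau\ge16\mu^2\Lambda$ and $\tau\Lambda/n\le\mu^2/\ln n$. One of these points has $\tau\Psi(\tau)/n\le4\mu^2/\ln n$. Substituting it into (6) gives (7). $\square$

## 6 Comparison with earlier bounds

### 6.1 Data splitting and leave-one-out are not exact

Let $d=3n^2$, and let $e_0,\dots,e_d$ be the standard basis vectors. With probability $1/2$ an example equals $(e_0,+1)$. Otherwise it is *noisy*: $X$ is uniform on $e_1,\dots,e_d$, and $Y$ is an independent uniform sign. The learner takes one noisy gradient step,

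$$\theta=\mu\sum_{i=1}^nY_iX_i+\xi,$$

and predicts

$$h_\theta(e_0)=\operatorname{sign}\cos(\pi\theta_0/\mu),\qquad h_\theta(e_j)=\operatorname{sign}\theta_j\quad(j\ge1).$$

Its budget is $\mu$. The rule at $e_0$ is a version of the parity example for leave-one-out estimation (Kearns and Ron, 1999). Let $\mathcal E$ be the event that no noisy input occurs twice. Then $\mathbb P(\mathcal E^c)\le\binom n2/(4d)\le1/24$.

**Theorem 8.** *For every $\mu>0$ there is a $c>0$ such that the following holds for this learner, for all even $n$ and all $\delta\le1/14$.*

1. *For any depth, split, priors, and coefficients in Theorem 1, we have $\mathrm B_T^{\rm RPB}(\rho)\ge L(\rho)+c$ with probability at least $1/2$. This holds whether the KL divergence is measured on parameters or on prediction rules.*
2. *On $\mathcal E$, the leave-one-out estimate differs from $L(\rho)$ by at least $c$.*
3. *On $\mathcal E$, the right-hand side of (6) is $O(n^{-1/4}\sqrt{\ln n})$ for fixed $\mu$ and $\delta$.*

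The proof is in Appendix A.1. In this example the true loss exceeds the training loss by a constant. Any valid penalty that depends only on $\mu$, $n$, and $\delta$ must therefore stay bounded away from zero, and so it is loose for learners that do not overfit.

### 6.2 Privacy alone does not suffice

Noisy gradient learners are differentially private, but Theorem 4 does not extend to all private learners. The tempered posterior $\rho(h)\propto\exp(-\lambda\sum_i\ell(h,Z_i))$ changes by a factor of at most $e^\lambda$ when an example is added or removed. Nevertheless, no bound is asymptotically exact for all such posteriors.

**Theorem 9.** *Let $\lambda\in(0,1]$, let $n\ge9/\lambda^2$ be even, and let $\delta\le1/400$. There is a finite set of prediction rules whose tempered posterior $\rho$ has the following property. If a possibly randomized statistic $\mathrm B(S)$ satisfies $\mathbb P(L(\rho)>\mathrm B)\le\delta$ for every $\mathcal D$, then for some $\mathcal D$,*

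$$\mathbb P\big(\mathrm B\ge L(\rho)+\lambda/30\big)\ge1/200 .$$

The proof is in Appendix A.2.

## 7 Discussion

We have shown that Recursive PAC-Bayes extends to priors trained on the evaluation data, with no loss in the original setting. For noisy gradient training, the extension replaces a constant gap between the bound and the true loss by a vanishing one. The guarantee concerns the posterior trained on all the data, whereas a test set would certify a different posterior.

The worst-case rate (7) is slow, and its constant is exponential in $\mu^2$. We do not know whether either dependence is optimal. We have not evaluated the bound experimentally. As with the original bound, doing so would require Monte Carlo estimates of the expectations over $\rho$.

## A Appendix

### A.1 Proof of Theorem 8

Let $\varepsilon=1-2\mathbb P(\xi_1>\mu)\in(0,1)$. On $\mathcal E$, the posterior errs on each noisy training example with probability $(1-\varepsilon)/2$.

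**Part 1.** Let $m=|S_T|$ and $\pi^*=\pi^*_{T-1}$, which is independent of $S_T$. Let $F_j$ be the expectation of $f_j$ on a fresh example, with $h\sim\rho$ and $h'\sim\pi^*$. Put $\hat F_j=\mathbb E_\rho[\hat F_{T,j}]$ and

$$u_j=\mathrm{kl}^{-1,+}\Big(\hat F_j,\ \frac{\mathrm{KL}(\rho\|\pi^*)+\ln(2\sqrt m/\delta)}m\Big).$$

If $T=1$, the bound equals $u_2$. If $T\ge2$, then $u_{T,j}\ge u_j$, and $\mathrm B^{\rm RPB}_{T-1}(\pi^*)\ge L(\pi^*)$ with probability at least $13/14$. On that event, (2) gives

$$\mathrm B_T^{\rm RPB}(\rho)-L(\rho)\ge(1-\gamma_T)(u_2-F_2)+\gamma_T(u_1-F_1+u_3-F_3).$$

It thus suffices to show that, with probability at least $4/7$, we have $u_j\ge F_j+c$ for all $j$.

Let $\alpha_j\in[0,1]$ be the mean of $f_j$ at the example $(e_0,+1)$. Define

$$v_1(s)=\frac{3-s}4,\qquad v_2(s)=\frac{1-s}2,\qquad v_3(s)=\frac{1-s}4 .$$

These are the means of $f_j$ when $\ell$ and $\ell'$ are independent, with means $(1-s)/2$ and $1/2$. On inputs $e_l$, $l\ge1$, that are absent from the sample, $\rho$ predicts a uniform sign. Hence

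$$\Big|F_j-\frac{\alpha_j+v_j(0)}2\Big|\le\frac n{2d}=\frac1{6n}. \tag{11}$$

These inputs have total probability at least $5/12$, and $f_j$ vanishes on them with probability at least $1/4$. Thus $F_j\le0.9$.

*Large $m$.* Put $\kappa_0=\frac12\mathrm{kl}\big(\frac{1-\varepsilon}2\big\|\frac12\big)$. We claim that, for every $\alpha\in[0,1]$ and every $j$,

$$\mathrm{kl}\Big(\frac{\alpha+v_j(\varepsilon)}2\,\Big\|\,\frac{\alpha+v_j(0)}2\Big)<\kappa_0 .$$

Consider two laws of the triple consisting of the type of the example, $\ell$, and $\ell'$. Both give probability $1/2$ to each type. They agree at $e_0$, where $f_j$ has mean $\alpha$, and they have parameters $s=\varepsilon$ and $s=0$ on noisy examples. Their divergence is $\kappa_0$. Their likelihood ratio takes the three values $1$, $1+\varepsilon$, and $1-\varepsilon$, so it is not a function of the binary variable $f_j$. The data processing inequality is therefore strict, which proves the claim.

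By compactness there is a $c_1>0$, depending only on $\mu$, such that $\mathrm{kl}(a\|p)\le\kappa_0-c_1$ whenever, for some $\alpha$ and $j$,

$$\Big|a-\frac{\alpha+v_j(\varepsilon)}2\Big|\le c_1\qquad\text{and}\qquad p=\frac{\alpha+v_j(0)}2+2c_1. \tag{12}$$

Next we bound the KL term from below. Let $\varphi(h,z)$ equal $1$ at $e_0$, $1+\varepsilon$ on correctly classified noisy examples, and $1-\varepsilon$ on misclassified ones. Then $\mathbb E[\varphi(h,Z)]=1$ for every $h$. Markov's inequality and (1) show that, with probability at least $23/24$,

$$\mathrm{KL}(\rho\|\pi^*)\ge\sum_{Z\in S_T}\mathbb E_\rho[\ln\varphi(h,Z)]-\ln24 .$$

On $\mathcal E$, the sum equals $2\kappa_0$ times the number of noisy examples in $S_T$.

Given $\pi^*$, the pairs consisting of the type and $\ell'$ are i.i.d. over $S_T$. On $\mathcal E$, each $\hat F_j$ is a linear function of their four empirical frequencies, with coefficients in $[0,1]$. At the true frequencies this function equals $(\alpha_j+v_j(\varepsilon))/2$.

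By Chebyshev's inequality there is therefore an $m_0\ge1/c_1$, depending only on $\mu$, such that for $m\ge m_0$, with probability at least $21/24$,

$$\frac{\mathrm{KL}(\rho\|\pi^*)}m\ge\kappa_0-c_1\qquad\text{and}\qquad\Big|\hat F_j-\frac{\alpha_j+v_j(\varepsilon)}2\Big|\le c_1\quad\text{for all }j.$$

Together with (11) and (12), this gives $u_j\ge F_j+c_1$.

*Small $m$.* Let $m<m_0$. Write $\mathrm{kl}_+(a\|p)=\mathrm{kl}(a\|p)$ for $p\ge a$, and $\mathrm{kl}_+(a\|p)=0$ otherwise. Apply Theorem 2 in the form (4) at confidence level $2\delta$. With probability at least $1-6\delta\ge4/7$, for all $j$,

$$\mathrm{kl}_+(\hat F_j\|F_j)\le\frac{\mathrm{KL}(\rho\|\pi^*)+\ln(2\sqrt m/\delta)-\ln2}m .$$

For $p\le0.95$, the derivative of $\mathrm{kl}_+(a\|p)$ in $p$ is at most $1/(1-p)\le20$. Since $F_j\le0.9$, we obtain $u_j\ge F_j+\ln2/(20m_0)$.

**Part 2.** Let $k$ be the number of occurrences of $e_0$. The Fourier series of the square wave gives

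$$a:=\mathbb E\big[\operatorname{sign}\cos(\pi\xi_0/\mu)\big]=\frac4\pi\sum_{l\ge0}\frac{(-1)^l}{2l+1}e^{-(2l+1)^2\pi^2/(2\mu^2)}>0 .$$

The posterior errs at $e_0$ with probability $(1-a(-1)^k)/2$, so $L(\rho)=\frac12-\frac a4(-1)^k$.

Leaving out a copy of $e_0$ changes the parity of $k$. On $\mathcal E$, leaving out a noisy example makes the prediction on it uniform. The leave-one-out estimate therefore equals $\frac12+\frac{ak}{2n}(-1)^k$, which differs from $L(\rho)$ by at least $a/4$.

**Part 3.** On $\mathcal E$, the Gram matrix has one eigenvalue that is at most $n\mu^2$, and all the others are at most $\mu^2$. Thus $\Psi(\tau)\le\ln(1+n\mu^2)+n\mu^4/(2\tau^2)$. Take $\tau\in[\sqrt n,2\sqrt n]$. $\square$

### A.2 Proof of Theorem 9

The construction mixes two random energy models (Derrida, 1981). Put $s=\lambda/3\in[n^{-1/2},1/3]$. Let $X\in\{0,1\}^d$, $Y=1$, and $h_j(X)=X_j$, where $d$ is chosen below.

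We draw $\mathcal D$ at random. Each coordinate $j$ independently receives a type $a_j\in\{1,2\}$. Given the types, the coordinates of $X$ are independent, with $\mathbb P(X_j=1)=p_{a_j}$ and $p_a=1/(1+e^{as})$. The slope of the logistic function is at least $1/5$ on $[0,2/3]$, so $p_1-p_2\ge s/5$.

Let $D_j$ be the number of training examples on which $h_j$ is correct, minus $n/2$. Then $\rho(h_j)\propto e^{3sD_j}$. Choose the probability of type $a$ inversely proportional to $\mathbb P(D_j=0\mid a_j=a)$. For a constant $\omega>0$ we then have

$$\mathbb P(a_j=a,\ D_j=k)=\omega\,r(k)\,e^{-ask},\qquad r(k)=\binom n{n/2+k}\Big/\binom n{n/2}\le1 .$$

For $0\le k\le1/(2s)$,

$$r(k)=\prod_{i=1}^k\Big(1-\frac{2i-1}{n/2+i}\Big)\ge1-\frac{2k^2}n\ge\frac12 .$$

Set $d=\lceil s/(8\omega)\rceil$, and define the events

$$E_j=\Big\{0\le D_j\le\frac1{2s},\ \ \sum_{l\ne j}e^{3sD_l}<1\Big\}.$$

They are disjoint, and $\rho(h_j)\ge1/2$ on $E_j$.

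Summing geometric series gives $\mathbb E[\min\{1,e^{3sD_l}\}]\le\omega(2+3/s)$. The second condition in $E_j$ therefore fails with probability at most $(d-1)\omega(2+3/s)\le(2s+3)/8<1/2$. By independence of the coordinates,

$$\sum_j\mathbb P(E_j,\ a_j=1)\ge d\cdot\frac12\cdot\frac{\omega e^{-1/2}}{4s}\ge\frac{e^{-1/2}}{64}.$$

Condition on the sample, the randomness of $\mathrm B$, and all types other than $a_j$. On $E_j$, the odds of $a_j=1$ against $a_j=2$ equal $e^{sD_j}\le e^{1/2}$. Changing $a_j$ from $1$ to $2$ leaves $\mathrm B$ and $\rho$ unchanged, and increases $L(\rho)$ by at least $(p_1-p_2)/2\ge\lambda/30$. Hence

$$\sum_j\mathbb P\Big(E_j,\ a_j=1,\ \mathrm B<L(\rho)+\frac\lambda{30}\Big)\le e^{1/2}\sum_j\mathbb P\big(E_j,\ a_j=2,\ \mathrm B<L(\rho)\big)\le e^{1/2}\delta .$$

It follows that $\mathbb P(\mathrm B\ge L(\rho)+\lambda/30)\ge e^{-1/2}/64-e^{1/2}/400>1/200$. This probability is an average over the types, so the same inequality holds for some fixed $\mathcal D$. $\square$
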